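\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\B{\mathbf{B}}
\def\dist{{\rm dist}}

\begin{document}
\title{Exact rates for the empirical Christoffel function on nonsmooth supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lasserre and Pauwels proposed to estimate the support of a measure on $\R^p$ by a level set of the empirical Christoffel function. We determine how accurate this estimator can be made on nonsmooth supports. Firstly, the resolution $\log d/d$ of their thresholding scheme at degree $d$ cannot be improved on any polytope with a reentrant edge. Secondly, from $n$ samples, the best rate on Lipschitz supports is exactly $(n^{-1/p}\log n)^{2/3}$. Finally, under the assumptions of Lasserre and Pauwels alone, the best rate is exactly $n^{-1/(2p)}$. The last two lower bounds hold almost surely for the uniform measure on a fixed set, simultaneously for all degrees and all thresholds. A union of balls achieves $(\log n/n)^{1/p}$, so the estimator is suboptimal by a power of $n$ however it is tuned.
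\end{abstract}

\section{Introduction}
The subject of this paper is the statistical price of describing a cloud of points by one level set of its Christoffel function. Let $\mu$ be a probability measure with compact support $S\subset\R^p$ and a density bounded below on $S$, and let $\mu_n$ be the empirical measure of $n$ independent samples. Lasserre and Pauwels \cite{LP} proved that suitable level sets $\{\Lambda_{\mu,d}\geq\alpha\}$ of the Christoffel function converge to $S$, together with their boundaries, as the degree $d$ grows. They also proved that $\Lambda_{\mu_n,d}\to\Lambda_{\mu,d}$ uniformly for fixed $d$. This led them to the estimator $\{\Lambda_{\mu_n,d}\geq\alpha\}$, which they tested on a star shaped domain. They left open the choice of $d$ and the efficiency of the method.

A notable feature of their theorem is that it asks for no regularity of $\partial S$. We show that this generality has a cost, and we compute it. One degree and one threshold must serve the whole set. Reentrant parts of the boundary are only seen at a high degree, and at that degree salient corners and small components are already overfitted.

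\subsection*{Contributions}
Throughout, $p\geq2$ and $\tau_n:=n^{-1/p}\log n$. The error of an estimate is the largest distance to $\partial S$ of a misclassified point. On Lipschitz sets it is equivalent to the Hausdorff criteria of \cite{LP}.

I. The scheme of \cite{LP} has error $O(\log d/d)$ when the moments are known exactly. We prove that no threshold does better on any polytope with a reentrant edge, for instance on any nonconvex polygon.

II. On Lipschitz supports, we give a tuning with error $O(\tau_n^{2/3})$. We construct a star shaped polytope on which every degree and every threshold have error at least $c\,\tau_n^{2/3}$. The same lower bound holds on every polytope with a reentrant edge, for all degrees whose moment matrix has size at most a small multiple of $n$. Convex supports admit the much smaller error $O(\tau_n)$. In the plane, one reentrant corner thus changes the exponent from $1/2$ to $1/3$.

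III. On arbitrary supports, we give a tuning with error $O(n^{-1/(2p)})$, and we construct a set on which every degree and every threshold have error at least $c\,n^{-1/(2p)}$.

In terms of the number of samples needed to reach error $\delta$, the worst cases are of the following orders.
\begin{center}
\begin{tabular}{c|c|c}
Support & Christoffel function, best tuning & Union of balls\\\hline
Lipschitz & $\delta^{-3p/2}\log^p(1/\delta)$ & $\delta^{-p}\log(1/\delta)$\\
Arbitrary & $\delta^{-2p}$ & $\delta^{-p}\log(1/\delta)$
\end{tabular}
\end{center}

\subsection*{Comparison with existing literature}
The closest work is that of Vu, Bachoc and Pauwels \cite{VBP}. For a density bounded below they obtain any rate $n^{-a}$ with $a<1/(p+2)$, provided a ball rolls inside and outside $S$. They leave nonsmooth boundaries as an open topic. Our upper bound for Lipschitz sets is faster than theirs when $p=2,3$, and our lower bound shows that their rate cannot be extended to polytopes when $p\geq5$. We know of no earlier lower bound on the error of this estimator. The benchmark is the union of balls of Devroye and Wise \cite{DW}, whose boundary was studied in \cite{CRC}. Regularized and mollified kernels \cite{MPWHL,BHV} define different estimators, to which our lower bounds do not apply.

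The analysis of \cite{VBP} goes through concentration of the empirical moment matrix. On domains with corners this approach requires $n\gtrsim d^{2p}$, see \cite{DC}. The optimal degree for Lipschitz sets has $d^{2p}\approx n^{4/3}$, and the lower bounds must cover all degrees up to interpolation. We therefore use local arguments instead.

Several ingredients have classical sources. A univariate polynomial bounded on an equispaced grid can be exponentially large near the endpoints while staying controlled inside \cite{CR,Rak,APS}. Our treatment of salient corners is modelled on this phenomenon. Localization by needle polynomials comes from \cite{KL,LP}. Combining local analyticity with a Remez inequality is in the spirit of \cite{Kov}, and estimating homogeneous parts line by line goes back to Siciak \cite{Sic}. For the population Christoffel function at salient planar corners, see \cite{PU}.

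\subsection*{Organisation of the paper}
Section \ref{sec:not} fixes notation and recalls some polynomial inequalities. Section \ref{sec:main} states the results. Section \ref{sec:ex} explains the exponents and describes the two extremal supports. The proofs are in the Appendix, Section \ref{sec:app}.

\section{Notation, definitions and preliminary results}\label{sec:not}
\subsection{Notation and definitions}
The space $\R[X]_d$ of $p$-variate polynomials of degree at most $d$ has dimension $s(d)=\binom{p+d}{d}\geq(d+1)^p/p!$. In particular, any $N$ points are zeros of a nonzero polynomial of degree at most $pN^{1/p}$. Lebesgue measure is $\lambda$, and $\B_r(x)$ is a closed Euclidean ball. We write
\[\|P\|_E=\sup_E|P|,\qquad\|P\|_{\nu,E}=\Big(\int_EP^2\,d\nu\Big)^{1/2},\qquad\|P\|_\nu=\|P\|_{\nu,\R^p}.\]
The letters $c,C$ denote positive constants which depend only on $p$ and $\mu$ and may change from line to line. Constants written $C_p$ depend only on $p$.

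\subsubsection*{Christoffel function}
For a compactly supported probability measure $\nu$, let
\[\Lambda_{\nu,d}(x)=\min\{\|P\|_\nu^2:\ P\in\R[X]_d,\ P(x)=1\},\qquad L_\nu(d,\alpha)=\{x:\Lambda_{\nu,d}(x)\geq\alpha\}.\]
These objects are affine invariant. For $\alpha>0$, a point $x$ lies in $L_\nu(d,\alpha)$ if and only if $|P(x)|\leq\alpha^{-1/2}$ for every $P\in\R[X]_d$ with $\|P\|_\nu\leq1$. If the support of $\nu$ has nonempty interior, $1/\Lambda_{\nu,d}$ is a polynomial.

\subsubsection*{Error criteria}
Let $S^{-\delta}=\{x:\B_\delta(x)\subset S\}$ and $S^{+\delta}=\{x:\dist(x,S)\leq\delta\}$. A set $L$ {\it resolves $S$ at scale $\delta$} if $S^{-\delta}\subset L\subset S^{+\delta}$. We put
\[\rho(L,S)=\inf\{\delta>0:L\text{ resolves $S$ at scale }\delta\},\qquad D(L,S)=\max\{d_H(L,S),d_H(\partial L,\partial S)\},\]
where $d_H$ is the Hausdorff distance, taken infinite if a set is empty. Theorems 3.9 and 3.12 of \cite{LP} are stated in terms of $D$ and proved by bounding $\rho$.

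\subsubsection*{Lipschitz sets and polytopes}
We call $S$ {\it Lipschitz} if it is the closure of a bounded open set with Lipschitz boundary. Such a set has the uniform cone property \cite[Section 1.2]{Gr}: there are $h_0>0$ and congruent truncated circular cones $\mathcal C_x$, $x\in S$, with vertex $0$, such that $y+\mathcal C_x\subset S$ for all $y\in S\cap\B_{h_0}(x)$. Convex bodies and simple polygons are Lipschitz.

A {\it polytope} is a finite union of $p$-dimensional simplices. It has a {\it reentrant edge} if, in suitable affine coordinates, it coincides with $\{\min(x_1,x_2)\leq0\}$ near the origin.

\subsection{Preliminary results}
\begin{lem}\label{lem:loss}
We always have $\rho(L,S)\leq2D(L,S)$. If $S$ is Lipschitz and $\rho(L,S)$ is small enough, then $D(L,S)\leq C\rho(L,S)$.
\end{lem}
\begin{proof}
Let $\delta>D(L,S)$, so that $L\subset S^{+\delta}$. If $x\in S^{-2\delta}$, the ball $\B_\delta(x)$ meets $L$ and misses $\partial L$, hence $x\in L$.

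Conversely, let $L$ resolve $S$ at a small scale $\delta$. Then $\partial L$ lies within $\delta$ of $\partial S$. By the cone property, every ball $\B_{C\delta}(x)$ with $x\in S$ meets $S^{-\delta}\subset L$. If $x\in\partial S$, it also meets the complement of $S^{+\delta}$, and therefore it meets $\partial L$.
\end{proof}

We will use four classical facts.

\medskip\noindent{\it Bernstein's inequality.} Let $g\geq0$ be the Green function of $[-1,1]$, given by $2\cosh g(\zeta)=|\zeta-1|+|\zeta+1|$. A complex univariate polynomial $f$ of degree at most $m$ satisfies $|f(\zeta)|\leq e^{mg(\zeta)}\|f\|_{[-1,1]}$. For $\zeta\in\C$, $u\geq0$ and $-1<y<1$,
\begin{equation}\label{eq:green}
e^{g(\zeta)}\leq1+2|\zeta|,\qquad g(1+u)\leq\sqrt{2u},\qquad g(y+\zeta)\leq\frac{|\zeta|}{\sqrt{1-y^2}}.
\end{equation}
The last two bounds follow from $g^2\leq2\cosh g-2$ and $|a+\zeta|\leq a+{\rm Re}\,\zeta+|\zeta|^2/(2a)$ for $a>0$. Restricting to lines, we get for $P\in\R[X]_m$ and $y\notin\B_r(x)$
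\begin{equation}\label{eq:ball}
|P(y)|\leq(3\|y-x\|/r)^m\,\|P\|_{\B_r(x)}.
\end{equation}

\noindent{\it Cauchy's estimate.} Let $|P|\leq H$ on a polydisc of $\C^p$, and let $T$ be the Taylor polynomial of $P$ of degree $k$ at its center. On the concentric polydisc scaled by $\vartheta\leq1/2$,
\begin{equation}\label{eq:taylor}
|P-T|\leq H\vartheta^k.
\end{equation}

\noindent{\it Remez inequality} \cite{BG}. If $G$ is a convex body, $E\subset G$ has positive measure and $T\in\R[X]_k$, then
\begin{equation}\label{eq:remez}
\|T\|_G\leq\big(4p\,\lambda(G)/\lambda(E)\big)^k\,\|T\|_E.
\end{equation}

\noindent{\it Needle polynomials} \cite[Lemma 6.3]{LP}. For $j\geq1$ and $0<\eta<1$ there is an even univariate polynomial $\phi$ of degree $2j$ with
\begin{equation}\label{eq:needle}
\phi(0)=1,\qquad\|\phi\|_{[-1,1]}\leq1,\qquad\|\phi\|_{[\eta,1]}\leq2^{1-\eta j}.
\end{equation}

\section{Accuracy of Christoffel level sets}\label{sec:main}
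We work in the setting of \cite[Assumption 3.11]{LP}.
\begin{assumption}\label{ass:main}\hfill
\begin{itemize}
\item[(a)] $S\subset\R^p$ is compact and equal to the closure of its interior.
\item[(b)] $\mu$ is a probability measure on $S$ with density $w\geq w_->0$.
\end{itemize}
\end{assumption}

\subsection{The population Christoffel function}
To reach scale $\delta$, the scheme of \cite{LP} takes a degree of order $\delta^{-1}\log(1/\delta)$. Our first result says that this is necessary.

\begin{thm}\label{th:pop}
Let Assumption \ref{ass:main} hold, with $w$ bounded and $S$ a polytope with a reentrant edge. There is $c>0$ such that, for all $d\geq2$ and $\alpha\in\R$,
\[\rho(L_\mu(d,\alpha),S)\geq c\,\frac{\log d}{d}.\]
\end{thm}

\subsection{The empirical Christoffel function}
Let $\mu_n$ be the empirical measure of the first $n$ terms of an i.i.d.\ sequence with law $\mu$. We begin with what can be achieved. The tunings below involve no constant depending on $\mu$.

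\begin{thm}\label{th:upper}
There is $b>0$, depending only on $p$, with the following property. Let Assumption \ref{ass:main} hold and put $S_n=L_{\mu_n}(d_n,n^{-b})$. Almost surely, for all large $n$:
\begin{itemize}
\item[(a)] if $d_n=\lceil n^{1/(2p)}\log n\rceil$, then $\rho(S_n,S)\leq Cn^{-1/(2p)}$;
\item[(b)] if $S$ is Lipschitz and $d_n=\lceil n^{2/(3p)}(\log n)^{1/3}\rceil$, then $D(S_n,S)\leq C\tau_n^{2/3}$;
\item[(c)] if $S$ is convex and $d_n=\lceil n^{1/(2p)}(\log n)^{1/2}\rceil$, then $D(S_n,S)\leq C\tau_n$.
\end{itemize}
\end{thm}

The next two theorems are our main results. They show that (b) and (a) are optimal up to the constant.

\begin{thm}\label{th:poly}\hfill
\begin{itemize}
\item[(a)] There is a star shaped Lipschitz polytope $S\subset\R^p$ such that, for $\mu$ uniform on $S$, almost surely, for all large $n$,
\[\inf_{d\in\N,\ \alpha\in\R}\rho(L_{\mu_n}(d,\alpha),S)\geq c\,\tau_n^{2/3}.\]
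\item[(b)] For every measure $\mu$ as in Theorem \ref{th:pop} there is $\gamma>0$ such that the same bound holds with the infimum restricted to $s(d)\leq\gamma n$.
\end{itemize}
\end{thm}

\begin{thm}\label{th:islands}
There is a set $S$ satisfying Assumption \ref{ass:main}(a) such that, for $\mu$ uniform on $S$, almost surely, for all large $n$,
\[\inf_{d\in\N,\ \alpha\in\R}\rho(L_{\mu_n}(d,\alpha),S)\geq c\,n^{-1/(2p)}.\]
\end{thm}

\begin{rem}[On the lower bounds]\hfill
\begin{itemize}
\item The infimum is taken after the sample is drawn. The bounds therefore cover cross-validation, and even an oracle who knows $S$.
\item By Lemma \ref{lem:loss} they also hold for $D$. The boundary term of $D$ matters here, since for $d\geq n$ the set $L_{\mu_n}(d,1/n)$ is the sample itself.
\item They are specific to the estimator. Let $r=C(\log n/n)^{1/p}$ with $C$ large. By a union bound over a grid, almost surely for large $n$, every ball of radius $r$ contained in $S$ contains a sample point. The union of the balls of radius $r$ around the sample then resolves $S$ at scale $r$.
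\end{itemize}
\end{rem}

\section{Extremal supports}\label{sec:ex}
\subsection{Rationale}
This paragraph is only a guide to the proofs. At distance $\delta$ outside a reentrant edge, $\Lambda$ is at least of order $d^{-p}e^{-Cd\delta}$. At distance $\delta$ inside a salient vertex it is already smaller than $d^{-p}$ by a power of $d$. A common threshold thus requires $d\gtrsim\delta^{-1}\log(1/\delta)$. On the other hand, polynomials of degree $d$ have about $(d\sqrt\delta)^p$ degrees of freedom within distance $\delta$ of the vertex, where there are only $n\delta^p$ samples. Avoiding overfitting requires $d\lesssim n^{1/p}\sqrt\delta$. Together these give $\delta^{3/2}\gtrsim\tau_n$. On an isolated ball of radius $\delta$ there are about $(d/\log(1/\delta))^p$ degrees of freedom, and the same comparison gives $\delta^2\gtrsim n^{-1/p}$.

The delicate case is $s(d)\approx n$. The sample then fails to control polynomials on a large part of $S$, and $\Lambda_{\mu_n,d}$ could be exponentially small at the reentrant edge too. The first example is built to exclude this.

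\subsection{A star with thin rays}
For $0<\epsilon\leq1/10$, let
\[W_\epsilon=\big([-\epsilon,\epsilon]^2\setminus(0,\epsilon]^2\big)\cup\big\{(t,-\sigma t):|t|\leq2,\ \dist(\sigma,\{1,2,3\})\leq2\epsilon\big\},\]
and $S^\star_\epsilon=W_\epsilon\times[-2,2]^{p-2}$. The set $W_\epsilon$ is a simple polygon, made of a small L-shaped core and six thin triangles. Hence $S^\star_\epsilon$ is a Lipschitz polytope. It is star shaped about the origin, where it has a reentrant edge, and $\lambda(S^\star_\epsilon)\leq49\cdot4^{p-2}\epsilon$.

Thin rays raise the density of the sample by a factor $\epsilon^{-1}$. We will see that they raise the number of degrees of freedom per unit volume at the origin by a factor of at most $\epsilon^{-2/3}$. Theorem \ref{th:poly}(a) holds for $S^\star_\epsilon$ as soon as $\epsilon$ is small enough in terms of $p$.

\subsection{A star with islands}
Let $K\geq16$. For integers $k\geq0$ and $2^k\leq i<2^{k+1}$, let $I_i$ be the closed ball with radius $K^{-i}$ and center $(4+2^{-k},\,i2^{-k},0,\ldots,0)$. Define
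\[S^\circ={\rm cl}\Big(S^\star_\epsilon\cup\bigcup_{i\geq1}I_i\Big).\]
The closure only adds a segment, and $S^\circ$ satisfies Assumption \ref{ass:main}(a). The islands $I_i$ lie in the box $[3,6]\times[0,3]\times[-1,1]^{p-2}$. For large $K$ their total volume is at most $\epsilon$. Theorem \ref{th:islands} holds for $S^\circ$ with $\epsilon$ small and $K$ large.

\section{Conclusion}
We have found the exact worst-case accuracy of the estimator of Lasserre and Pauwels on Lipschitz and on arbitrary supports, and shown that their population scheme is optimal. The loss against a union of balls cannot be removed by a better analysis or a better tuning. Removing it requires changing the measure or the function being thresholded.

Two points remain open. For a general polytope with a reentrant edge, Theorem \ref{th:poly}(b) does not cover the degrees with $\gamma n<s(d)\leq n$. We have also not studied the volume of the symmetric difference, which is less sensitive to corners and small components.

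\section{Appendix}\label{sec:app}
Assumption \ref{ass:main} is in force throughout.

\subsection{Local control of polynomials by the sample}
A {\it box} is a product of compact intervals of positive length. We write $2Q$ for the box $Q$ dilated by $2$ about its center.

\begin{lem}\label{lem:sample}
There are $A,B\geq1$, depending only on $p$, such that the inequality
\begin{equation}\label{eq:sample}
\nu\{x\in Q:|T(x)|\geq B^{-k}\|T\|_{2Q}\}\geq w_-\lambda(Q)/A\qquad\text{for all }T\in\R[X]_k
\end{equation}
holds in the following cases.
\begin{itemize}
\item[(i)] For $\nu=\mu$, all boxes $Q\subset S$ and all $k\geq1$.
\item[(ii)] Almost surely for all large $n$, for $\nu=\mu_n$, all boxes $Q\subset S$ and all $k\geq1$ with
\begin{equation}\label{eq:adm}
nw_-\lambda(Q)\geq A(k^p+\log n).
\end{equation}
\end{itemize}
\end{lem}
\begin{proof}
The box $Q$ contains a product $Q'$ of dyadic intervals with $\lambda(Q')\geq4^{-p}\lambda(Q)$. Take $B=16p\,8^p$. By \eqref{eq:remez} with $G=2Q$, the inequality $|T|<B^{-k}\|T\|_{2Q}$ holds on less than half of $Q'$. This proves (i). It also shows that one of the two sets $\{\pm T\geq B^{-k}\|T\|_{2Q}\}$ fills at least a quarter of $Q'$. These sets belong to the class $\mathcal A_k$ of sets $\{F\geq0\}$, $F\in\R[X]_k$, whose VC dimension is at most $s(k)\leq V:=(2k)^p$ \cite[Theorem 13.9]{DGL}.

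Fix $Q'$ and $k$, put $\theta=w_-\lambda(Q')$, and assume $n\theta\geq4^{-p}A(k^p+\log n)$. The measure $\mu$ is a mixture which gives weight $\theta$ to the uniform law on $Q'$. So the sample contains a binomial$(n,\theta)$ number $m$ of independent uniform points of $Q'$, and $m\geq n\theta/2$ except with probability $e^{-n\theta/8}$. Given such an $m$, the Vapnik--Chervonenkis inequality \cite[Theorems 12.5 and 13.3]{DGL} shows that the frequency of every set of $\mathcal A_k$ among these points is within $1/8$ of its probability, except with probability $8(em/V)^Ve^{-m/2048}$.

For $A$ large, the total probability of failure is at most $n^{-p-3}$. There are $O(n^{p+1})$ pairs $(Q',k)$ to consider, because $k\leq n$ and the sides of $Q'$ are at least $c/n$. By the Borel--Cantelli lemma none of them fails for large $n$. The left side of \eqref{eq:sample} is then at least $m/(8n)\geq\theta/16$, which proves (ii).
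\end{proof}

From now on, $n$ is large enough for (ii) to hold. Let $R=2eB$, and let $Q^\C$ be the polydisc with the same center as $Q$ and with radii $R$ times the half-sides of $Q$.

\begin{lem}\label{lem:local}
If \eqref{eq:sample} holds, then every real polynomial $P$, of any degree, satisfies
\[\|P\|_{2Q}\leq B^k\Big(\frac{A}{w_-\lambda(Q)}\Big)^{1/2}\|P\|_{\nu,Q}+2e^{-k}\|P\|_{Q^\C}.\]
\end{lem}
\begin{proof}
Let $T$ be the Taylor polynomial of degree $k$ at the center of $Q$. By \eqref{eq:taylor}, $\|P-T\|_{2Q}\leq\Delta:=(eB)^{-k}\|P\|_{Q^\C}$. On the set in \eqref{eq:sample} we have $|P|\geq B^{-k}\|T\|_{2Q}-\Delta$. Hence
\[B^{-k}\|T\|_{2Q}-\Delta\leq\big(A/(w_-\lambda(Q))\big)^{1/2}\|P\|_{\nu,Q},\]
and we conclude from $\|P\|_{2Q}\leq\|T\|_{2Q}+\Delta$.
\end{proof}

We also need to bound counts from above. Since $\mathbb E\,e^{n\mu_n(U)}\leq e^{2n\mu(U)}$, Markov's inequality and the Borel--Cantelli lemma give the following. If at most $n^2$ nonrandom sets $U$ are specified for each $n$, then almost surely, for all large $n$, they all satisfy
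\begin{equation}\label{eq:count}
n\mu_n(U)\leq2n\mu(U)+4\log n.
\end{equation}

Finally, we need a needle adapted to the endpoints of an interval.
\begin{lem}\label{lem:angle}
Let $j\geq1$, $\theta_0\in[0,\pi]$ and $0<\eta<\pi$. There is a univariate polynomial $q$ of degree at most $2j$ such that $q(\cos\theta_0)\geq1$, $0\leq q\leq2$ on $[-1,1]$, and $q(\cos\theta)\leq8e^{-j\eta/3}$ for all $\theta\in[0,\pi]$ with $|\theta-\theta_0|\geq\eta$.
\end{lem}
\begin{proof}
Take $\phi$ from \eqref{eq:needle} with $\eta/\pi$ in place of $\eta$, and set
\[q(\cos\theta)=\phi\Big(\sin\frac{\theta-\theta_0}2\Big)^2+\phi\Big(\sin\frac{\theta+\theta_0}2\Big)^2.\]
The right side is an even trigonometric polynomial of degree at most $2j$. If $|\theta-\theta_0|\geq\eta$, both sines are at least $\eta/\pi$ in absolute value.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}
\subsubsection{Lower bound on the Christoffel function inside a parallelepiped}
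\begin{lem}\label{lem:inside}
There are $a,A'>0$, depending only on $p$, with the following property. Let $\Phi$ be an affine map with $\|\Phi(u)-\Phi(u')\|_\infty\geq h\|u-u'\|_\infty$ for some $h>0$. Put $\Pi_t=\Phi([-1+t,1-t]^p)$ and assume $\Pi_0\subset S$. If $n\geq16$, $0<t\leq1/2$ and
\begin{equation}\label{eq:cond}
\log n\leq m\sqrt t,\qquad A'm\leq h\sqrt t\,(nw_-)^{1/p},
\end{equation}
then $\|P\|_{\Pi_t}\leq n^a\|P\|_{\mu_n,\Pi_0}$ for all $P\in\R[X]_m$.
\end{lem}
\begin{proof}
Normalize $\|P\|_{\Pi_t}=|P(x)|=1$ with $x\in\Pi_t$. Applying \eqref{eq:green} on lines through the center gives $\|P\|_{\Pi_0}\leq e^{2m\sqrt t}$.

Let $u_1,\ldots,u_p$ be the coordinates of $\Phi^{-1}$. Take $q_i$ from Lemma \ref{lem:angle} with $\cos\theta_0=u_i(x)$, $\eta=\sqrt{t/2}$ and $j=C_pm$. Put $F=P\prod_iq_i(u_i)$. Since $\arccos(1-t)-\arccos(1-t/4)\geq\eta$, on $\Pi_0\setminus\Pi_{t/4}$ we have
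\[|F|\leq2^{p+2}e^{2m\sqrt t-j\eta/3}<1\leq|F(x)|,\]
provided $C_p$ is large. So $H:=\|F\|_{\Pi_0}\geq1$ is attained at some $y\in\Pi_{t/4}$. Using \eqref{eq:green} in each coordinate $u_i$, we find $C_1$, depending only on $p$, such that
\[|F(y+z)|\leq H\exp\big(C_1m\|z\|_\infty/(h\sqrt t)\big),\qquad z\in\C^p.\]

Let $k=\lceil\log n\rceil$ and $c_1=\min\{1/8,1/(2C_1R)\}$. Let $Q$ be the cube with center $y$ and half-side $c_1hk\sqrt t/m$. By \eqref{eq:cond} this half-side is at most $ht/4$, so $Q\subset\Pi_0$. Moreover $nw_-\lambda(Q)\geq(2c_1A'k)^p$, which gives \eqref{eq:adm} for $A'$ large. Finally $\|F\|_{Q^\C}\leq He^{k/2}$. Lemma \ref{lem:local} yields
\[H\leq B^k\sqrt n\,2^p\|P\|_{\mu_n,\Pi_0}+2e^{-k/2}H.\]
As $2e^{-k/2}\leq1/2$ and $H\geq1$, the result follows.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:upper}}
\begin{proof}
Put $b=2a+1$. In cases (a), (b), (c) let $\delta$ be $C_0n^{-1/(2p)}$, $C_0\tau_n^{2/3}$, $C_0\tau_n$ respectively, where $C_0$ is large. No other constant depends on $C_0$. By Lemma \ref{lem:loss} it suffices to show that $S_n$ resolves $S$ at scale $\delta$.

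Let $x\notin S^{+\delta}$. The polynomial $y\mapsto\phi\big(\|y-x\|/(\dist(x,S)+{\rm diam}\,S)\big)$, with $\phi$ from \eqref{eq:needle}, gives $\Lambda_{\mu_n,d}(x)\leq Ce^{-cd\delta}$, as in \cite{LP}. If $S$ is convex, some affine function is bounded by $1$ on $S$ and exceeds $1+c\delta$ at $x$. Composing it with the Chebyshev polynomial of degree $d$ gives $\Lambda_{\mu_n,d}(x)\leq4e^{-cd\sqrt\delta}$. We have $d_n\delta\geq C_0\log n$ in cases (a) and (b), and $d_n\sqrt\delta\geq\sqrt{C_0}\log n$ in case (c). Hence $x\notin S_n$.

Now let $x\in S^{-\delta}$, and let $P\in\R[X]_{d_n}$ satisfy $\|P\|_{\mu_n}\leq1$. We show that $|P(x)|\leq2n^a$, which implies $x\in S_n$.

{\it Cases (b) and (c).} Let $v$ be the unit axis of $\mathcal C_x$. Then $x-\delta v+\mathcal C_x\subset S$. This cone contains a parallelepiped $\Pi_0$ of fixed shape and size, with vertex $x-\delta v$ and main diagonal along $v$. Thus $x\in\Pi_t$ with $t=c\delta$, and $h\geq c$. In both cases $d_n\sqrt t\geq\log n$ and $\sqrt t\,n^{1/p}\geq c\sqrt{C_0}\,d_n$. Lemma \ref{lem:inside} applies with $m=d_n$.

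{\it Case (a).} Apply \eqref{eq:sample} to a fixed cube $Q_0\subset S$ with $k=d_n$, which is allowed since $d_n^p=o(n)$. This gives $\|P\|_{Q_0}\leq CB^{d_n}$. By \eqref{eq:green}, $|P|\leq e^{C_2d_n}$ on every polydisc of radius $1$ centered in $S$.

Let $\Pi_0\subset S$ be the cube with center $x$ and half-side $h=\delta/\sqrt p$. For large $n$ we have $h\leq n^{-1/(4p)}$. Let $T$ be the Taylor polynomial of $P$ at $x$ of degree $m=\lceil8pC_2n^{1/(2p)}\rceil$. By \eqref{eq:taylor},
\[\|P-T\|_{\Pi_0}\leq e^{C_2d_n}h^m\leq1,\]
so $\|T\|_{\mu_n,\Pi_0}\leq2$. Condition \eqref{eq:cond} holds with $t=1/2$ when $C_0$ is large. Lemma \ref{lem:inside} gives $|P(x)|=|T(x)|\leq2n^a$.
\end{proof}

\subsection{Constraints on the threshold and the degree}
All three lower bounds are proved in the following setting.
\begin{assumption}\label{ass:low}\hfill
\begin{itemize}
\item[(a)] $w$ is bounded, and $S$ contains $S^\star_\epsilon$ and coincides with it near the origin.
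\item[(b)] $S$ contains a $p$-dimensional simplex with a vertex $v$, and there is an affine function $\ell$ with $\ell(v)=0$ and $c\|x-v\|\leq\ell(x)\leq1$ on $S$.
\end{itemize}
\end{assumption}
A polytope satisfies (b) at any vertex of its convex hull. If it has a reentrant edge, an affine change of coordinates makes it coincide with $\{\min(x_1,x_2)\leq0\}$ on $[-7,7]^p$, and then (a) holds with $\epsilon=1/10$. Such a change alters $\rho$ by a bounded factor only. The sets $S^\star_\epsilon$ and $S^\circ$ also satisfy the assumption. For $S^\circ$, take a vertex with $x_1=-2$ of the convex hull of $S^\star_\epsilon$ and the box containing the islands.

Under Assumption \ref{ass:low},
\begin{equation}\label{eq:slab}
\mu\{t\leq\ell\leq t'\}\leq C\,(t')^{p-1}(t'-t),\qquad0\leq t\leq t'.
\end{equation}

\subsubsection{Growth of polynomials bounded on the star}
Put $\beta=\epsilon^{-1/3}$ and $\omega(\sigma)=(\sigma-1)(\sigma-2)(\sigma-3)$, and let $\Sigma=\{\sigma\in\C:\omega(\sigma)\in[-\epsilon,\epsilon]\}$. For $i=1,2,3$, the values $\omega(i\pm2\epsilon)$ have opposite signs and modulus larger than $\epsilon$. As $\omega$ is a cubic, $\Sigma$ is a compact subset of the union of the three intervals $(i-2\epsilon,i+2\epsilon)$. Define
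\[E=\{(t,-\sigma t):|t|\leq1,\ \sigma\in\Sigma\}\times[-1,1]^{p-2}.\]

\begin{lem}\label{lem:star}
For $P\in\R[X]_d$ and $z\in\C^p$,
\[|P(z)|\leq\|P\|_E\exp\Big(11\,d\beta\max(|z_1|,|z_2|)+d\sum_{i\geq3}|z_i|\Big).\]
\end{lem}
\begin{proof}
By \eqref{eq:green}, $g(\zeta)\leq|\zeta|$. This handles the variables $z_i$ with $i\geq3$, so we may assume $p=2$ and $\|P\|_E=1$. Write $P=\sum_kP_k$ with $P_k$ homogeneous of degree $k$. For $\sigma\in\Sigma$ we have $|P(\zeta,-\sigma\zeta)|\leq e^{d|\zeta|}$ on $\C$. Cauchy's inequality on $|\zeta|=k/d$ gives $|P_k(1,-\sigma)|\leq(ed)^k/k!$.

The function $\log|P_k(1,-\sigma)|-\frac k3g(\omega(\sigma)/\epsilon)$ is subharmonic and bounded above on $\C\setminus\Sigma$. The maximum principle and the bound $|\omega(\sigma)|\leq24\max(1,|\sigma|)^3$ give, for all $\sigma\in\C$,
\[|P_k(1,-\sigma)|\leq\frac{(ed)^k}{k!}\Big(1+\frac{2|\omega(\sigma)|}\epsilon\Big)^{k/3}\leq\frac{\big(4ed\beta\max(1,|\sigma|)\big)^k}{k!}.\]
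By homogeneity, $|P_k(z)|\leq(4ed\beta\max(|z_1|,|z_2|))^k/k!$. It remains to sum over $k$.
\end{proof}

\subsubsection{The reentrant edge forces a high threshold}
\begin{lem}\label{lem:edge}
There is $\gamma_p>0$, depending only on $p$, with the following property. Let Assumption \ref{ass:low} hold and put $\gamma=\min\{1,\gamma_pw_-\epsilon^{2/3}\}$. Let $d$ be large enough and $\delta$ small enough, in terms of $\mu$. Suppose that either $\nu=\mu$, or $\nu=\mu_n$ with $n$ large, $s(d)\leq\gamma n$ and $\delta\geq n^{-3/(4p)}$. If $L_\nu(d,\alpha)$ resolves $S$ at scale $\delta$, then
\begin{equation}\label{eq:edge}
\alpha\geq c\,d^{-p}e^{-Cd\delta}.
\end{equation}
\end{lem}
\begin{proof}
The level set is bounded, so $\alpha>0$. Put $M=\alpha^{-1/2}$, $r=2\delta+1/d$ and $\xi=(r,r,0,\ldots,0)$. Then $\dist(\xi,S)=r>\delta$. So there is $P\in\R[X]_d$ with $\|P\|_\nu\leq1$ and $|P(\xi)|>M$. At the same time $|P|\leq M$ on $S^{-\delta}$.

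Let $o=(-2\delta,-2\delta,0,\ldots,0)$. We claim that $o+E\subset S^{-\delta}$. The points of $E$ with $\max(|x_1|,|x_2|)\geq\epsilon/2$ form a compact subset of the interior of $S$. The other points of $E$ satisfy $\min(x_1,x_2)\leq0$, and the translation moves them into the core of the star, at distance more than $\delta$ from its boundary. The claim follows.

Consider the box $Q=[-2r,0]^2\times[-\beta r,\beta r]^{p-2}\subset S$, and note that $\xi\in2Q$. Lemma \ref{lem:star}, applied to $P(o+\cdot)$, gives $\|P\|_{Q^\C}\leq M\exp(C_pd\beta r)$. Since $d\beta r\geq1$, there is an integer $k\geq1$ with $k\leq C_p'd\beta r$ and $2e^{-k}\|P\|_{Q^\C}\leq M/2$.

When $\nu=\mu_n$ we must check \eqref{eq:adm}. We have $\lambda(Q)=(2r)^p\beta^{p-2}$ and $d^p\leq p!\,\gamma_pw_-\beta^{-2}n$. Therefore
\[k^p\leq(C_p')^p\,p!\,\gamma_p\,nw_-\lambda(Q)\leq nw_-\lambda(Q)/(2A)\]
if $\gamma_p$ is small enough. Also $nw_-\lambda(Q)\geq cn^{1/4}\geq2A\log n$.

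Lemma \ref{lem:local} now gives $M<|P(\xi)|\leq CB^kr^{-p/2}+M/2$. Since $k\leq C(1+d\delta)$ and $r\geq1/d$, this is \eqref{eq:edge}.
\end{proof}

For the uniform measure on $S^\star_\epsilon$ or $S^\circ$ we have $w_-\geq1/(50\cdot4^{p-2}\epsilon)$. We fix $\epsilon$ so small, in terms of $p$, that $\gamma=1$ for these two measures. The degrees with $s(d)>n$ need no further attention. For them a nonzero polynomial vanishes on the sample, so $\Lambda_{\mu_n,d}=0$ on a dense set. Then $L_{\mu_n}(d,\alpha)$ is either $\R^p$ or has empty interior, and it does not resolve $S$ at any small scale.

\subsubsection{The salient vertex forces a high degree}
\begin{lem}\label{lem:degree}
Let Assumption \ref{ass:low} hold. There is $c>0$ with the following properties.
\begin{itemize}
\item[(i)] If $d\geq2$ and $L_\mu(d,\alpha)$ resolves $S$ at scale $\delta$, then $d\delta\geq c\log d$.
\item[(ii)] Let $\delta_n$ be a nonrandom sequence with $n^{-3/(4p)}\leq\delta_n\leq n^{-1/(4p)}$ for large $n$. Almost surely, for all large $n$, if $s(d)\leq\gamma n$ and $L_{\mu_n}(d,\alpha)$ resolves $S$ at scale $\delta_n$, then $d\delta_n\geq c\log n$.
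\end{itemize}
\end{lem}
\begin{proof}
Write $(\nu,\delta)$ for $(\mu,\delta)$ or $(\mu_n,\delta_n)$. We first find $c_2\leq1$ and $d_0$ such that $d\delta\geq c_2\log d$ whenever $d\geq d_0$. Suppose that $d\delta<c_2\log d$.

Choose a nonrandom point $x\in S^{-\delta}$ with $\ell(x)\leq C\delta$. On $S$ define $\theta=\arccos(1-\ell)$, so that $\theta_0:=\theta(x)\leq C\sqrt\delta$. Take $q$ from Lemma \ref{lem:angle} with $j=\lfloor d/2\rfloor$ and $\eta=C\log d/d$, the constant being such that $8e^{-j\eta/3}\leq d^{-p}$. Let $U=\{y\in S:|\theta(y)-\theta_0|<\eta\}$. By \eqref{eq:slab},
\[\mu(U)\leq C\eta(\theta_0+\eta)^{2p-1}\leq C(\log d/d)^{p+1/2}.\]
In case (ii), $n\geq\delta^{-4p/3}\geq(d/\log d)^{4p/3}$. Hence $\log n/n\leq Cn^{-15/16}\leq C(\log d/d)^{5p/4}$, and $5p/4\geq p+1/2$. By \eqref{eq:count}, $\mu_n(U)$ obeys the same bound as $\mu(U)$. Testing with the polynomial $q(1-\ell)$ and using \eqref{eq:edge}, we obtain
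\[c\,d^{-p-Cc_2}\leq\alpha\leq\Lambda_{\nu,d}(x)\leq4\nu(U)+d^{-2p}\leq C(\log d/d)^{p+1/2}.\]
This is false if $c_2$ is small and $d\geq d_0$ with $d_0$ large.

Next, no fixed degree resolves $S$ at arbitrarily small scales. For $d=0$ this is clear, since $\Lambda\equiv1$. For $d\geq1$, recall that $\Lambda_{\mu_n,d}\to\Lambda_{\mu,d}$ uniformly, almost surely \cite[Theorem 3.13]{LP}. Suppose that thresholds $\alpha_k$ resolve $S$ at scales $\delta'_k\to0$, either for $\mu$ or along a subsequence of $(\mu_n)$. Any point $x$ near the origin with $x_1=0<x_2$ is a limit of points of $S^{-\delta'_k}$, and also of points outside $S^{+\delta'_k}$. So $\alpha_k\to\Lambda_{\mu,d}(x)$ for each such $x$. The polynomial $1/\Lambda_{\mu,d}$ is then constant on the whole hyperplane $\{x_1=0\}$. This contradicts $\Lambda_{\mu,d}(x)\leq x_2^{-2}\int y_2^2\,d\mu(y)$.

Part (i) follows. In case (ii), for large $n$ we must have $d\geq d_0$. Then $d\geq c_2/\delta_n\geq c_2n^{1/(4p)}$, and $d\delta_n\geq c_2\log d\geq c_2\log n/(8p)$.
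\end{proof}

Theorem \ref{th:pop} is part (i) of this lemma.

\subsection{Proof of Theorem \ref{th:poly}}
\begin{proof}
Both parts follow once we treat a measure satisfying Assumption \ref{ass:low} and the degrees with $s(d)\leq\gamma n$. Let $\delta=c_0\tau_n^{2/3}$ with $c_0$ small. No other constant depends on $c_0$. Suppose that $n$ is large and that $L_{\mu_n}(d,\alpha)$ resolves $S$ at scale $\delta$. By Lemma \ref{lem:degree}, $d\geq c\log n/\delta$. We construct a polynomial which violates \eqref{eq:edge}.

By Assumption \ref{ass:low}(b), the set $S^{-\delta}\cap\{\ell\leq C_3\delta\}$ contains a ball $U$ of radius $\delta$, for some constant $C_3$. Choose an integer $j$ such that $t:=(2j+1)^{-2}\in[C_3\delta,4C_3\delta]$. By \eqref{eq:slab} and \eqref{eq:count}, at most $Cn\delta^p$ sample points satisfy $\ell\leq16t$. Let $Z\neq0$ be a polynomial of degree $m\leq Cn^{1/p}\delta$ which vanishes at these points. Normalize it so that $\|Z\|_U=|Z(x)|=1$ with $x\in U$. By \eqref{eq:ball},
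\[|Z(y)|\leq(C_4\,\ell(y)/t)^m\qquad\text{for }y\in S\text{ with }\ell(y)>16t.\]

Let $f$ be the univariate polynomial of degree $j$ defined by
\[f(\sin^2\theta)=\frac{\sin((2j+1)\theta)}{(2j+1)\sin\theta}.\]
It satisfies $f\geq1/2$ on $[0,t]$ and $|f(u)|\leq\sqrt{t/u}$ on $(0,1]$. Put $N=\lfloor d/(4j)\rfloor\geq cd\sqrt\delta$. Then
\[\frac mN\leq C\,\frac{n^{1/p}\delta^{3/2}}{\log n}=Cc_0^{3/2}.\]
We fix $c_0$ so small that $m\leq N$ and $(16C_4)^m\leq2^N$.

The polynomial $P=Z\cdot(2f(\ell))^{2N}$ has degree at most $d$, and $|P(x)|\geq1$. It vanishes at the sample points with $\ell\leq16t$. At any other sample point $y$, with $u=\ell(y)>16t$,
\[|P(y)|\leq\Big(\frac{C_4u}t\Big)^m\Big(\frac{4t}u\Big)^N=(4C_4)^m\Big(\frac{4t}u\Big)^{N-m}\leq(16C_4)^m4^{-N}\leq2^{-N}.\]
Since $x\in S^{-\delta}$, we conclude with \eqref{eq:edge} that
\[c\,d^{-p}e^{-Cd\delta}\leq\alpha\leq\Lambda_{\mu_n,d}(x)\leq4^{-N}\leq e^{-cd\sqrt\delta}.\]
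This is impossible for large $n$, because $d\leq n$, $\delta\to0$ and $d\sqrt\delta\geq c\log n/\sqrt\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{th:islands}}
\subsubsection{A preliminary Lemma}
The next lemma isolates one island with a polynomial whose degree is only logarithmic in the inverse radius.

\begin{lem}\label{lem:isolate}
Let $K$ be large enough. For every $j\geq1$ and $x\in I_j$ there is a polynomial $V$ of degree at most $C_5j$ such that $V(x)=1$, and $|V|\leq e^{-j}$ on $S^\star_\epsilon$ and on every $I_i$ with $i\leq8j$, $i\neq j$.
\end{lem}
\begin{proof}
Let $2^k\leq j<2^{k+1}$ and define
\[F(y)=\prod_{\substack{2^k\leq i<2^{k+1}\\ i\neq j}}\big(y_2-i2^{-k}\big)\prod_{\substack{0\leq k'\leq k+3\\ k'\neq k}}\big(y_1-4-2^{-k'}\big)^{2^{k+3-k'}}.\]
Its degree is at most $17j$, and each linear factor is bounded by $10$ on $S^\circ$. So $|F|\leq10^{17j}$ on $S^\circ$.

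Let $i\leq8j$ with $i\neq j$, and let $2^{k'}\leq i<2^{k'+1}$, so that $k'\leq k+3$. If $k'=k$, one factor of the first product is at most $K^{-2^k}$ on $I_i$. Otherwise one factor of the second product is at most $K^{-2^{k+3}}$ there. In both cases $|F|\leq10^{17j}K^{-j/2}$ on $I_i$.

We now bound $|F(x)|$ from below. The radius of $I_j$ is at most $2^{-k-4}$. Hence $|x_2-i2^{-k}|\geq|i-j|2^{-k-1}$ and $|x_1-4-2^{-k'}|\geq2^{-k'-2}$ for the indices occurring in $F$. Since $u!\,u'!\geq((u+u')/(2e))^{u+u'}$, the first product has modulus at least $(8e)^{-j}$. Since $\sum_{k'\geq0}(k'+2)2^{-k'}=6$, the second has modulus at least $2^{-48j}$. Thus $|F(x)|\geq e^{-37j}$.

Fix $K$ with $10^{17}e^{37}K^{-1/2}\leq e^{-1}$. Let $V(y)=\phi(\|y-x\|/\Delta)\,F(y)/F(x)$, where $\Delta={\rm diam}\,S^\circ$ and $\phi$ is the needle \eqref{eq:needle} with $\eta=1/\Delta$ and degree $Cj$. The bound on the islands holds because $|\phi|\leq1$. The bound on $S^\star_\epsilon$ holds for $C$ large, because $\dist(x,S^\star_\epsilon)\geq1$.
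\end{proof}

\subsubsection{Proof of Theorem \ref{th:islands}}
\begin{proof}
Let $S=S^\circ$, with $\epsilon$ and $K$ fixed as above, and let $\delta=c_0n^{-1/(2p)}$ with $c_0$ small. Again no other constant depends on $c_0$. Suppose that $n$ is large and that $L_{\mu_n}(d,\alpha)$ resolves $S$ at scale $\delta$. Then $s(d)\leq n$. As $\gamma=1$, Lemma \ref{lem:degree} gives $d\geq c\log n/\delta$.

Let $j$ be the largest integer with $K^{-j}\geq2\delta$, so that $c\log n\leq j\leq C\log n$. The probability that some sample point falls in $\bigcup_{i>8j}I_i$ is at most $Cn\delta^{8p}\leq Cn^{-3}$. By the Borel--Cantelli lemma we may assume that none does. By \eqref{eq:count}, $I_j$ contains at most $Cn\delta^p$ sample points. Let $Z\neq0$ be a polynomial of degree $m\leq Cn^{1/p}\delta$ which vanishes at them.

The ball $U$ concentric with $I_j$ and of half its radius lies in $S^{-\delta}$. Normalize $Z$ so that $\|Z\|_U=|Z(x)|=1$ with $x\in U$. By \eqref{eq:ball}, $|Z|\leq e^{C_6jm}$ on $S$.

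Take $V$ from Lemma \ref{lem:isolate} and put $N=\lfloor d/(2C_5j)\rfloor\geq c/\delta$. Then
\[\frac mN\leq Cn^{1/p}\delta^2=Cc_0^2.\]
We fix $c_0$ so small that $m\leq d/2$ and $C_6m\leq N/2$. The polynomial $P=ZV^N$ has degree at most $d$, and $|P(x)|=1$. It vanishes at the sample points in $I_j$. At all other sample points,
\[|P|\leq e^{C_6jm-jN}\leq e^{-jN/2}\leq e^{-cd}.\]
Together with \eqref{eq:edge} this gives $c\,d^{-p}e^{-Cd\delta}\leq\alpha\leq e^{-2cd}$. This is impossible for large $n$, since $\delta\to0$ and $d\geq c\log n/\delta\to\infty$.
\end{proof}

\end{document}
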